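\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,stmaryrd,mathptmx}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{ass}[thm]{Assumption}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\la}{\lambda}
\newcommand{\eps}{\varepsilon}
\newcommand{\WT}{\text{\it WT}}
\newcommand{\Reg}{\mathcal{R}}
\newcommand{\calK}{\mathcal{K}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calN}{\mathcal{N}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\osc}[1]{\llbracket #1\rrbracket}

\begin{document}

\title[Strategic customers in heavy traffic]
{Equilibrium with high probability for strategic customers in heavy traffic:
general service times, and sharp rates in the exponential case}
\author{Claude}
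\date{Autonomous unpublished manuscript}

\begin{abstract}
Customers of several classes arrive at a critically loaded pool of $n$ servers, see the length of their own queue, and join or leave. Atar and Saha proved that a threshold rule is an $\eps$-Nash equilibrium with high probability, for fixed $\eps$, exponential service, and either fixed priority or longest queue scheduling. This is extended to all positive service times with finite mean, started from equilibrium residual times, and to all policies that track a monotone curve transversal to the thresholds. If the interarrival times have four moments, the initial queues are $O(n^{1/4})$ and the waiting costs have positive slope, then $\eps$ can be taken of order $n^{-1/4}\sqrt{\log n}$. If moreover service is exponential and there is a single bottleneck class, the exact constant is found. In that setting, under fixed priority, no strategy profile has a smaller constant and equilibrium behavior is asymptotically unique. Under longest queue scheduling with two or more classes, slightly lower thresholds are strictly better.
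\end{abstract}

\maketitle

\section{\textbf{Introduction}}

Whether a self-interested customer should join a queue of given length is a question that goes back to Naor \cite{naor}; the resulting theory is surveyed in \cite{hashav}. Customers in that theory usually compare expected costs. Atar and Saha \cite{AS} proposed a more demanding test, based on realized costs. A strategy profile is an $\eps$-Nash equilibrium with high probability (w.h.p.) if, with probability tending to one, not a single customer could have saved more than $\eps$ by acting differently.

Their model has $N$ classes and $n$ servers in the Halfin--Whitt regime \cite{HW}. A class-$i$ customer who finds $q$ customers in his buffer predicts a delay of $q/(n\la_i)$, where $n\la_i$ is the arrival rate to first order. This is Reiman's snapshot principle \cite{reiman}. He joins if the predicted cost does not exceed the penalty for leaving. The main theorem of \cite{AS} states that this threshold rule passes the test for each fixed $\eps>0$, provided that service is exponential and the policy is {\it fixed priority} (FP) or {\it serve the longest queue} (SLQ). It gives no rate, and does not compare the rule with other profiles.

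This paper strengthens that theorem in three ways.

First, we allow any positive service times with finite mean, deterministic and heavy-tailed ones included, when the initial residual times have the equilibrium distribution. We also allow any policy that tracks a monotone curve transversal to the thresholds. Under a fourth moment condition on arrivals and mild conditions on the initial queues and costs, $\eps$ can be a multiple of $n^{-1/4}\sqrt{\log n}$ (Theorem \ref{th1}).

Second, under these further conditions, with exponential service and a single bottleneck class, we find the critical multiple. We do so also for thresholds shifted by order $n^{1/4}\sqrt{\log n}$ (Theorem \ref{th2}). Under SLQ the prediction error turns out to be skewed, and the best shift is negative.

Third, for exponential service and under the same further conditions, we consider arbitrary profiles (Theorem \ref{th3}). Under FP, every equilibrium with vanishing $\eps$ behaves asymptotically like the threshold rule. None has a better constant, even if customers see the entire history. Under SLQ, by contrast, customers who see the history can sustain a continuum of equilibria with $\eps=0$.

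The proofs use no diffusion limit of the queues. Such limits need not exist under SLQ with equal thresholds \cite{AS2}. We work instead with increments over intervals of length $n^{-1/2}$. A pathwise estimate bounds the increments of admissions to service by those of departures. A concentration estimate bounds the increments of departures by those of earlier admissions. The two estimates close because few service times are very short. The exact constant reflects the fact that customers are nearly indifferent in only about $n^{1/4}$ of these intervals.

The closest work is \cite{AS}. From it we take the game, the use of scenarios, and the idea of following an excursion during which one class is not served. Our class of policies is modeled on the queue-and-idleness-ratio rules of Gurvich and Whitt \cite{GW}. Viewing admissions to service as the input to an infinite-server queue, and treating the resulting convolution equation in small time steps, is due to Reed \cite{reed}; see also Puhalskii and Reed \cite{PR}. Those two papers concern one class of non-strategic customers. Our count of exceptional intervals is in the spirit of the study of Brownian fast points by Orey and Taylor \cite{OT}, and the SLQ equilibria with $\eps=0$ use trigger strategies as in Friedman \cite{fried}.

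Among other related papers, Ibrahim, Armony and Bassamboo \cite{IAB} study the accuracy of delay announcements to which customers react, in a single-class Markovian model. Heavy traffic games in which the servers are the players are analyzed in \cite{BBC,BRP}.

The following notation is used. Put
\[
\Delta=\Delta_n=n^{1/4}\sqrt{\log n},\qquad \eps_n=\Delta_n/\sqrt n .
\]
For $g:\R_+\to\R$ write $g[u,v]=g(v)-g(u)$, $\|g\|_t=\sup_{[0,t]}|g|$, and
\[
\osc g_t=\sup_{0\le u\le v\le t}\frac{|g[u,v]|}{1+\sqrt n(v-u)} .
\]
By subdivision, $\osc g_t$ is at most the supremum of $|g[u,v]|$ over subintervals of $[0,t]$ of length at most $n^{-1/2}$. The letter $C$ denotes deterministic constants that do not depend on $n$, and $n$ is always taken large. We write $Y_n=O_P(b_n)$ if $Y_n/b_n$ is tight, $Y_n=O(b_n)$ if $|Y_n|\le Cb_n$ w.h.p., and $Y_n=o(b_n)$ if $Y_n/b_n\to0$ in probability. When $Y_n$ depends on times, customers or decisions, these statements refer to the supremum of $|Y_n|$ over all those under discussion.

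Section \ref{sec2} contains the model and the results. Sections \ref{sec3} and \ref{sec4} develop estimates for general and exponential service, respectively. Section \ref{sec5} applies them to waiting times and proves the theorems.

\section{\textbf{Model and Main Results}}\label{sec2}

We describe the queueing system first and the game next. The index $n$ is omitted from the processes.

There are $N$ buffers and $n$ identical servers. Class-$i$ customers arrive according to a renewal process $E_i$ with interarrival times $\text{\it IA}_i(k)/\la_i^n$. The $\text{\it IA}_i(k)$ are positive and i.i.d., with mean $1$ and variance $\gamma_i^2<\infty$. The rates satisfy $\la_i^n=n\la_i+O(\sqrt n)$ with $\la_i>0$. Successive class-$i$ customers admitted to service have i.i.d.\ service times with distribution function $F_i$, where $F_i(0)=0$ and the mean $1/\mu_i$ is finite. The load is critical:
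\[
\sum_i\rho_i=1,\qquad \rho_i=\la_i/\mu_i .
\]

Let $Q_i(t)$ and $\Psi_i(t)$ be the numbers of class-$i$ customers in the buffer and in service, and let $Z=\sum_iQ_i$. We assume
\[
Z(0)=o(\sqrt n),\qquad \Psi_i(0)-n\rho_i=O_P(\sqrt n).
\]
The residual times of the class-$i$ customers initially in service are taken from an i.i.d.\ sequence with distribution function $F_i^e(t)=\mu_i\int_0^t(1-F_i(x))dx$. For exponential service this is automatic. The initial state $(Q(0),\Psi(0))$ and all these sequences are mutually independent.

Service is non-preemptive, and first come first served within a class. No server idles while $Z>0$. The choice of a buffer may depend on the past and on an independent randomization. Simultaneous events are processed one at a time, in a fixed order.

Let $R_i$, $B_i$ and $D_i$ count the class-$i$ customers who, during $(0,t]$, leave on arrival ({\it balk}), enter service, and complete service. Put $\tilde E_i(t)=E_i(t)-n\la_it$, and center $\tilde B_i$ and $\tilde D_i$ in the same way. The symbols $R$, $D$, $\tilde E$, $\tilde D$ denote sums over the classes. With $X$ the total number in the system,
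\begin{gather}
Q_i=Q_i(0)+E_i-R_i-B_i,\qquad \Psi_i=\Psi_i(0)+B_i-D_i,\label{bal1}\\
X=X(0)+\tilde E-\tilde D-R,\qquad Z=(X-n)^+.\label{bal2}
\end{gather}

The {\it players} are the customers who arrive in $(0,\bar T]$, where $\bar T>0$ is fixed. A class-$i$ player pays $r_i>0$ if he balks. He pays $h_i(\sqrt n\,\WT)$ if he joins and waits $\WT$ in the buffer. Here $h_i$ is continuous and strictly increasing, $h_i(0)=0$, and $r_i$ is in the range of $h_i$. Set
\[
w_i=h_i^{-1}(r_i),\qquad\theta_i=\la_iw_i .
\]
In \cite{AS} a strategy maps the length $q$ of the customer's own queue, seen on arrival, to an action. We also admit strategies that are measurable functions of the whole history preceding the decision. A profile $\sigma$ assigns a strategy to each arriving customer.

{\it Scenario $0$} is the evolution of the system under $\sigma$. For a customer $s$, {\it scenario $s$} is the evolution when $s$ takes the opposite action and all others keep their strategies. The scenarios share the arrival processes and the initial state, and scenario $s$ agrees with scenario $0$ until $s$ decides. The {\it regret} of player $s$ is the positive part of his cost in scenario $0$ minus his cost in scenario $s$. Let $\Reg^n(\sigma)$ be the largest regret of any player. A sequence of profiles $\sigma^n$ is an {\it $\eps$-Nash equilibrium w.h.p.} if
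\[
\PP(\Reg^n(\sigma^n)\le\eps)\to1 .
\]
This is the definition of \cite{AS}, except that $\eps$ may now depend on $n$.

For $a\in\R$, let $\sigma^{n,a}$ be the profile in which a class-$i$ customer joins if and only if
\[
q\le K_i:=\theta_i\sqrt n+a\Delta_n .
\]
The profile studied in \cite{AS} is $\sigma^{n,0}$.

\begin{ass}\label{A1}
There are nondecreasing $f_i:\R_+\to\R_+$ with $\sum_if_i(x)=x$, and $c_0>0$, such that the following hold, where $f_i^n(z)=\sqrt nf_i(z/\sqrt n)$.

(a) A freed server takes a customer from buffer $i$ only if $Q_i\ge f_i^n(Z)$ just before.

(b) If $x<y$ and $f_i(x),f_i(y)\in[\theta_i-c_0,\theta_i+c_0]$, then $f_i(y)-f_i(x)\ge c_0(y-x)$.
\end{ass}

Each $f_i$ is then $1$-Lipschitz and vanishes at $0$. FP serves the nonempty buffer of least index, and satisfies the assumption with $f_N(x)=x$ and $f_i=0$ for $i<N$. SLQ, with any tie-breaking, satisfies it with $f_i(x)=x/N$.

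More generally, let $g_i$ be increasing homeomorphisms of $\R_+$ with positive continuous derivatives on $(0,\infty)$. The policy that serves a class maximizing $g_i(Q_i/\sqrt n)$ satisfies the assumption with $f_i=g_i^{-1}\circ(\sum_kg_k^{-1})^{-1}$. Indeed, if the chosen class had $Q_i<f_i^n(Z)$, then so would every class, which is impossible.

\begin{ass}\label{A2}
$\EE[\text{\it IA}_i(1)^4]<\infty$ for all $i$, $Z(0)=O_P(n^{1/4})$, and each $h_i$ has a finite positive derivative at $w_i$.
\end{ass}

\begin{thm}\label{th1}
Let Assumption \ref{A1} hold and fix $a\in\R$.

i. For every $\eps>0$, $\sigma^{n,a}$ is an $\eps$-Nash equilibrium w.h.p.

ii. If Assumption \ref{A2} also holds, there is $C$ such that $\sigma^{n,a}$ is a $C\eps_n$-Nash equilibrium w.h.p.
\end{thm}

This holds however the service times in different scenarios are coupled. In the next two theorems, {\it exponential service} refers to the construction of \cite{AS}. There are Poisson processes $S_i$ of rates $\mu_i$, independent of each other and of the remaining primitives, such that in every scenario
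\begin{equation}\label{poi}
D_i(t)=S_i(I_i(t)),\qquad I_i(t)=\int_0^t\Psi_i(u)du .
\end{equation}
The main theorem of \cite{AS} is thus Theorem \ref{th1}(i) for $a=0$, exponential service, and FP or SLQ.

Let $x_*=\min\{x:f_i(x)\ge\theta_i\text{ for some }i\}\in(0,\infty)$. We say there is a {\it single bottleneck}, labeled $N$, if
\begin{equation}\label{bot}
f_i(x_*)<\theta_i\ \text{ for } i<N,\qquad\text{and}\qquad p:=f_N'(x_*)\ \text{ exists}.
\end{equation}
Then $0<p\le1$. This always holds under FP, with $p=1$. Under SLQ it holds when $\theta_N<\min_{i<N}\theta_i$, with $p=1/N$. We abbreviate $\la_N,w_N,\theta_N,h_N,K_N$ to $\la,w,\theta,h,K$, and define
\begin{gather*}
\nu(b)=(1-b)^2\la\gamma_N^2+b^2\Big(\sum_{i<N}\la_i\gamma_i^2+\sum_{i\le N}\la_i\Big),\\
\kappa_+=\Big(\frac w2\max_{[p,1]}\nu\Big)^{1/2},\qquad
\kappa_-=\Big(\frac w2\min_{[p,1]}\nu\Big)^{1/2},\\
c(a)=\frac{h'(w)}{\la}\max\{\kappa_++a,\ \kappa_--a\}.
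\end{gather*}

\begin{thm}\label{th2}
Assume exponential service, Assumptions \ref{A1} and \ref{A2}, and \eqref{bot}. Fix $a\in\R$. If $c>c(a)$, then $\sigma^{n,a}$ is a $c\eps_n$-Nash equilibrium w.h.p. If $c<c(a)$, then
\[
\liminf_n\PP(\Reg^n(\sigma^{n,a})>c\eps_n)>0 .
\]
\end{thm}

\begin{thm}\label{th3}
Assume exponential service and Assumption \ref{A2}. In (i) and (ii) the policy is FP, and $\sigma^n$ is any sequence of profiles.

i. Let $0\le\eps_n'\to0$. There is $C$ such that, w.h.p., $\Reg^n(\sigma^n)\le\eps_n'$ implies the following in scenario $0$. All players of classes $i<N$ join. Every class-$N$ player who arrives by time $\bar T-(w+1)/\sqrt n$ and sees $q$ with $|q/\sqrt n-\theta|>C(\eps_n+\eps_n')$ acts as $\sigma^{n,0}$ prescribes.

ii. If $c<c(0)$, then $\liminf_n\PP(\Reg^n(\sigma^n)>c\eps_n)>0$.

iii. Consider SLQ with $N\ge2$ and $\theta=\min_i\theta_i$, and fix $\vartheta\in(\theta/N,\theta)$. Let customers of classes $i<N$ always join. Let a class-$N$ customer join if and only if $q\le\vartheta\sqrt n$ and no earlier class-$N$ customer has joined on seeing more than $\vartheta\sqrt n$. This profile is a $0$-Nash equilibrium w.h.p.
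\end{thm}

\begin{rem}
{\it The snapshot threshold is not always the best one.}
The function $c(a)$ is minimized only at $a=-(\kappa_+-\kappa_-)/2$. Since $\nu$ is strictly convex, this number is negative whenever $p<1$. For example, take SLQ with two Poisson streams of equal rates and $\theta_2<\theta_1$. Then $\kappa_+=\sqrt3\,\kappa_-$, and the shift multiplies the constant by $(1+3^{-1/2})/2\approx0.79$.
\end{rem}

\begin{rem}
{\it What is not settled.}
The lower bounds are proved only for exponential service and a single bottleneck. For $p<1$ they concern only the profiles $\sigma^{n,a}$. Theorem \ref{th3}(iii) shows that under SLQ they cannot extend to all history-dependent profiles. We do not know whether they extend to all profiles based on the queue length alone.
\end{rem}

\section{\textbf{General Service Times}}\label{sec3}

Assumption \ref{A1} is in force from now on, and $T\ge\bar T+2$ is a fixed integer.

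An {\it epoch} is time $0$ or the moment just after a single event. We evaluate processes at epochs as well as at times; for epochs, $v-u$ means the elapsed time. Let $J$ be a counting process and $\tilde J$ its linearly centered version. The bound
\[
|\tilde J[u,v]|\le\osc{\tilde J}_t(1+\sqrt n(v-u))
\]
remains valid for epochs up to time $t$. This is because the increment of $J$ between epochs at times $u\le v$ lies between $(J(v-)-J(u))^+$ and $J(v)-J(u-)$.

The first lemma gives state space collapse, whatever the customers decide.

\begin{lem}\label{ssc}
Let the decisions be arbitrary, and let $b\ge0$. Suppose that
\begin{equation}\label{hyp}
\sum_{k\ne i}\tilde E_k[u,v]-\tilde D[u,v]\le b+n\la_i(v-u)
\end{equation}
for all $i$ and all epochs $u\le v$ up to time $t$ such that $Z>0$ from $u$ to $v$. Then, up to time $t$,
\[
|Q_i-f_i^n(Z)|\le N(b+1+Z(0)),\qquad i=1,\dots,N .
\]
\end{lem}

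\begin{proof}
Let $Z'=Z-Q_i$ and $Y_i=f_i^n(Q_i+Z')-Q_i$. This quantity is nonincreasing in $Q_i$, nondecreasing in $Z'$, and $1$-Lipschitz in each. Suppose $Y_i(v)>0$, and let $u$ be the earliest epoch such that $Y_i>0$ from $u$ to $v$. Then $Y_i(u)\le1+Z(0)$.

From $u$ to $v$ we have $Z>0$. By Assumption \ref{A1}(a), each completion in this period admits a customer of a class other than $i$. Hence $Q_i[u,v]\ge0$, and by \eqref{hyp},
\[
Z'[u,v]\le\sum_{k\ne i}E_k[u,v]-D[u,v]\le b .
\]
Thus $Y_i(v)\le b+1+Z(0)$. The lower bound follows from $\sum_iY_i=0$.
\end{proof}

Given a scenario, define
\[
\alpha(t)=\Delta+Z(0)+\sum_i\osc{\tilde E_i}_t+\sum_i\osc{\tilde D_i}_t .
\]

\begin{lem}\label{path}
There is $C$ such that, in every scenario of $\sigma^{n,a}$ and for every $t$,
\[
\osc R_t+\osc Z_t+\sum_i\osc{\tilde B_i}_t\le C\alpha(t),
\]
and $Q_i\le f_i(x_*)\sqrt n+C\alpha(t)$ up to time $t$.
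\end{lem}

\begin{proof}
Write $\alpha=\alpha(t)$. At most one customer deviates, so
\begin{equation}\label{cap}
Q_i\le\max\{Q_i(0),K_i\}+2\le\theta_i\sqrt n+C\alpha .
\end{equation}
Let $c_1\in(0,\min_i\la_i)$ be a small constant. Suppose first that $\alpha>c_1\sqrt n$. Then $Z\le C\alpha$, and $E_i[u,v]\le C\alpha$ for $v-u\le n^{-1/2}$. The claims follow from $R_i[u,v]\le E_i[u,v]$ and $B_i[u,v]\le Q_i(u)+E_i[u,v]$.

Suppose now that $\alpha\le c_1\sqrt n$. Then \eqref{hyp} holds with $b=\alpha$, so
\begin{equation}\label{ssc1}
|Q_i-f_i^n(Z)|\le C\alpha .
\end{equation}
The constants in \eqref{cap} and \eqref{ssc1} do not depend on $c_1$. We may therefore choose $c_1$ so small that Assumption \ref{A1}(b) applies in the next two steps.

Take $i$ with $f_i(x_*)=\theta_i$. If $Z>x_*\sqrt n$, then \eqref{cap} and \eqref{ssc1} give $\theta_i\le f_i(Z/\sqrt n)\le\theta_i+C\alpha/\sqrt n$. Hence $Z\le x_*\sqrt n+C\alpha$ throughout. With \eqref{ssc1}, this proves the bound on the queue lengths.

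Next, suppose a non-deviating class-$k$ customer balks while $Z<x_*\sqrt n$. Then
\[
\theta_k-C\alpha/\sqrt n\le f_k(Z/\sqrt n)\le f_k(x_*)\le\theta_k,
\]
so $Z\ge x_*\sqrt n-C\alpha$. Thus at every balk of a non-deviating customer, $Z>0$ and $|X-n-x_*\sqrt n|\le C\alpha$.

Apply \eqref{bal2} between the first and the last such balk in an interval of length $n^{-1/2}$. It shows that the interval contains at most $C\alpha$ balks. Hence $\osc R_t\le C\alpha$, and then $\osc Z_t\le\osc X_t\le C\alpha$. Now \eqref{ssc1} gives $\osc{Q_i}_t\le C\alpha$, and \eqref{bal1} gives $\osc{\tilde B_i}_t\le C\alpha$.
\end{proof}

We turn to the reverse estimate. Let
\[
A_i(t)=\Psi_i(0)F_i^e(t)+\int_{(0,t]}F_i(t-u)\,dB_i(u),\qquad\tilde A_i(t)=A_i(t)-n\la_it .
\]
Since $\rho_iF_i^e(t)+\la_i\int_0^tF_i(x)dx=\la_it$, Fubini's theorem gives
\begin{equation}\label{conv}
\tilde A_i(t)=(\Psi_i(0)-n\rho_i)F_i^e(t)+\int\tilde B_i((t-x)^+)\,dF_i(x).
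\end{equation}
Below, {\it all scenarios} means scenario $0$ and the scenarios of all players.

\begin{lem}\label{dep}
There is $C$ such that w.h.p., in all scenarios of $\sigma^{n,a}$, for all $i$ and all $t\in[0,T]\cap n^{-1}\mathbb Z$,
\[
\osc{\tilde D_i}_t\le C(\osc{\tilde A_i}_t+\Delta).
\]
\end{lem}

\begin{proof}
Fix a scenario, a class $i$ and times $u<v$. List the class-$i$ customers initially in service, followed by the others in order of admission. Let $\mathcal G_m$ be generated by the residual or service times of the first $m$ of them, together with all primitives other than the class-$i$ residual and service times. The admission time $\tau_m\le\infty$ of the $m$th customer is $\mathcal G_{m-1}$-measurable.

Let $\chi_m$ indicate that this customer completes service in $(u,v]$. Then $\pi_m=\EE[\chi_m|\mathcal G_{m-1}]$ equals $F_i^e[u,v]$ for a customer initially in service, and $F_i(v-\tau_m)-F_i(u-\tau_m)$ otherwise. Hence $\sum_m\chi_m=D_i[u,v]$ and $\sum_m\pi_m=A_i[u,v]$.

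For $|y|\le1$ we have $\EE[e^{y\chi_m}|\mathcal G_{m-1}]\le e^{(y+y^2)\pi_m}$. The resulting supermartingale and Fatou's lemma give
\[
\EE\exp\{y(D_i-A_i)[u,v]-y^2A_i[u,v]\}\le1 .
\]
Take $y=\pm\eps_n$. Since $\eps_n\Delta=\log n$,
\[
\PP\big(|(D_i-A_i)[u,v]|>\eps_nA_i[u,v]+4\Delta\big)\le2n^{-4}.
\]
This estimate involves the law of one scenario only.

W.h.p.\ the players are among the first $Cn$ arrivals of each class. There are at most $Cn^2$ pairs of grid points. By a union bound, w.h.p.\ none of the exceptional events occurs. In that case, for grid points $u\le v\le t$ with $v-u\le3n^{-1/2}$,
\[
|\tilde D_i[u,v]|\le2|\tilde A_i[u,v]|+(3\la_i+4)\Delta\le8\osc{\tilde A_i}_t+C\Delta .
\]
For any subinterval of $[0,t]$ of length at most $n^{-1/2}$, round its endpoints outward and inward to the grid. Since $D_i$ is nondecreasing, the same bound holds with $2\la_i$ added.
\end{proof}

The following quantity does not depend on the scenario:
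\[
\alpha_0=\Delta+Z(0)+\sum_i\osc{\tilde E_i}_T+n^{-1/2}\sum_i|\Psi_i(0)-n\rho_i| .
\]
By the functional central limit theorem for renewal processes, $\alpha_0=o(\sqrt n)$.

\begin{prop}\label{boot}
There is $C$ such that w.h.p.\ $\alpha(T)\le C\alpha_0$ in all scenarios of $\sigma^{n,a}$.
\end{prop}

\begin{proof}
The function $F_i^e$ is $\mu_i$-Lipschitz. So \eqref{conv} and Lemma \ref{path} give
\[
\osc{\tilde A_i}_t\le\mu_i\alpha_0+C\int\alpha((t-x)^+)\,dF_i(x).
\]
For $\eta>0$, split the integral at $\eta_n=\lfloor n\eta\rfloor/n$. On the event of Lemma \ref{dep}, for grid points $t\le T$,
\[
\alpha(t)\le C'\big\{\alpha_0+\max_iF_i(\eta)\,\alpha(t)+\alpha((t-\eta_n)^+)\big\},
\]
where $C'$ does not depend on $\eta$. Since $F_i(0+)=0$, we can fix $\eta$ with $C'\max_iF_i(\eta)\le1/2$. As $\alpha(t)$ is finite,
\[
\alpha(t)\le2C'\{\alpha_0+\alpha((t-\eta_n)^+)\}.
\]
Iterate this at most $2T/\eta+1$ times, and use $\alpha(0)\le\alpha_0$.
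\end{proof}

To obtain rates we use the following case of Sakhanenko's theorem \cite{sak}; see also \cite{GZ}. Let $s_k$ be the partial sums of centered i.i.d.\ variables with variance $\gamma^2$ and finite fourth moment. For each $m$ they can be coupled with a standard Brownian motion $W$ so that
\begin{equation}\label{sak}
\EE\max_{k\le m}|s_k-\gamma W(k)|^4\le Cm,
\end{equation}
where $C$ depends only on the law of the summands.

\begin{lem}\label{ren}
Let $\Pi$ be a renewal process whose interarrival times are positive, with mean $1$, variance $\gamma^2$ and finite fourth moment. Put $\tilde\Pi(y)=\Pi(y)-y$ and fix $M>0$. There is $C$ with the following properties.

i. For each $\eta\in(0,1]$, w.h.p., $|\tilde\Pi[y,y']|\le C\sqrt\eta\,\Delta$ whenever $0\le y\le y'\le Mn$ and $y'-y\le M\eta\sqrt n$.

ii. For each $n$ there is a coupling with $\PP(\|\tilde\Pi-\gamma W\|_{M\sqrt n}>Cn^{1/4})\le Cn^{-1/2}$.
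\end{lem}

\begin{proof}
Let $k+s_k$ be the $k$th renewal time.

i. Take $m=\lceil3Mn\rceil$ in \eqref{sak}. The coupling error is $O_P(n^{1/4})$, hence $o(\Delta)$. A union bound on Gaussian tails shows that w.h.p.
\[
|s_l-s_k|\le C\sqrt\eta\,\Delta\qquad\text{for }k\le l\le m,\ l-k\le2M\eta\sqrt n .
\]
Also $\Pi(Mn)\le2Mn$ w.h.p. Let $d=\Pi[y,y']$. Then $(d-1)^+$ consecutive interarrival intervals fit inside $[y,y']$, and $d+1$ consecutive ones cover it. The first fact forces $d+1\le2M\eta\sqrt n$. The two facts then give $|d-(y'-y)|\le1+C\sqrt\eta\,\Delta$.

ii. Take $m=\lceil3M\sqrt n\rceil$ in \eqref{sak}, and change the sign of $W$. Outside an event of probability $Cn^{-1/2}$, we have $\max_{k\le m}|s_k+\gamma W(k)|\le n^{1/4}$ and $\|W\|_m\le n^{3/10}$, and $W$ oscillates by at most $n^{1/4}$ on subintervals of $[0,m]$ of length $n^{1/3}$. For $y\le M\sqrt n$, the index $k=\Pi(y)$ is then less than $m$, and
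\[
-1-s_{k+1}<k-y\le-s_k .
\]
This gives first $|k-y|\le Cn^{3/10}$, and then $|k-y-\gamma W(y)|\le Cn^{1/4}$.
\end{proof}

The difference between $\la_i^n$ and $n\la_i$ contributes only $O(1)$ to $\osc{\tilde E_i}_T$. Hence part (i) shows that
\begin{equation}\label{a0}
\alpha_0=O(\Delta)\qquad\text{under Assumption \ref{A2}.}
\end{equation}

\section{\textbf{Exponential Service Times}}\label{sec4}

In this section \eqref{poi} and Assumption \ref{A2} hold, and the decisions are arbitrary. At most $2N$ events can share a time, so we no longer distinguish epochs from times. Put $\tilde S_i(x)=S_i(x)-\mu_ix$.

\begin{lem}\label{glob}
i. There are random variables $\Gamma_n=O_P(\sqrt n)$ such that, for all decisions and all $t\le T$, $Z(t)\le\Gamma_n$ and $\Psi_i(t)-n\rho_i\le\Gamma_n$. If $Z(t)>0$, then also $R(t)+\sum_i|\Psi_i(t)-n\rho_i|\le\Gamma_n$.

ii. For every $M>0$ there are events $\Omega_n^M$ with $\liminf_n\PP(\Omega_n^M)>0$ on which, for all decisions, $Z(\bar T/2)\le M\sqrt n$ implies $R(\bar T/2)\ge\sqrt n$.
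\end{lem}

\begin{proof}
i. Let $\tilde X_i=Q_i+\Psi_i-n\rho_i$ and $G_i=\tilde X_i(0)+\tilde E_i-\tilde S_i\circ I_i$. Since $I_i(T)\le nT$, we have $\|G_i\|_T=O_P(\sqrt n)$, uniformly over decisions. The balance equations give
\[
\tilde X_i=G_i-R_i-\mu_i\int_0^\cdot(\tilde X_i-Q_i)du .
\]
With $\Phi_ig(t)=g(t)-\mu_i\int_0^te^{-\mu_i(t-u)}g(u)du$, the solution is
\begin{equation}\label{voc}
\tilde X_i(t)=\Phi_iG_i(t)+\mu_i\int_0^te^{-\mu_i(t-u)}Q_i(u)du-\int_{(0,t]}e^{-\mu_i(t-u)}dR_i(u).
\end{equation}
Since $Z=(\sum_i\tilde X_i)^+$, Gronwall's lemma yields $\|Z\|_T\le C\sum_i\|G_i\|_T$. Substituting this in \eqref{voc},
\[
\Psi_i(t)-n\rho_i\le C\sum_k\|G_k\|_T-e^{-\mu_iT}R_i(t).
\]
When $Z(t)>0$ the left sides sum to zero, and the remaining bounds follow.

ii. Let $t_0=\bar T/2$, and consider decisions with $R(t_0)<\sqrt n$. By \eqref{voc}, $\|\Psi_i-n\rho_i\|_{t_0}=O_P(\sqrt n)$. Hence $\|G_i-G_i^*\|_{t_0}=o(\sqrt n)$, where
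\[
G_i^*(t)=\tilde X_i(0)+\tilde E_i(t)-\tilde S_i(n\rho_it).
\]
Using \eqref{voc} again,
\[
Z(t_0)/\sqrt n\ge n^{-1/2}\sum_i\Phi_iG_i^*(t_0)-1-o(1).
\]
The first term on the right does not depend on the decisions. Its part involving the $S_i$ converges in law to a nondegenerate normal variable. The other part is tight and independent of the $S_i$. So this term exceeds $M+2$ with probability bounded away from zero.
\end{proof}

Fix a profile and a number $L>w$. Let $t_k=k/(\sqrt n\log n)$. For $k\ge1$ with $t_{k-1}<\bar T$, call $(t_{k-1},t_k]$ {\it cell $k$}. Let $\calF_t$ be generated by the randomization of the policy, scenario $0$ up to time $t$, and the first arrival time after $t$ in each class.

Let $\tau_i^k$ be the first class-$i$ arrival time after $t_k$, and let $I_i^0$ denote $I_i$ in scenario $0$. For $x\in[0,L]$ set
\begin{gather*}
\xi_i^k(x)=\Delta^{-1}\tilde E_i[\tau_i^k,\ \tau_i^k+x/\sqrt n],\qquad
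\zeta_i^k(x)=\Delta^{-1}\tilde S_i[I_i^0(t_k),\ I_i^0(t_k)+\rho_i\sqrt n\,x],\\
\omega^k=(\xi^k,V^k),\qquad\xi^k=\xi_N^k,\qquad V^k=\sum_{i<N}\xi_i^k-\sum_{i\le N}\zeta_i^k .
\end{gather*}
Strategies do not anticipate the future. Hence $\omega^k$ is independent of $\calF_{t_k}$, and is built from $2N$ independent undelayed copies of the processes $E_i$ and $S_i$. This follows from the renewal property and the strong Markov property of $(S_i)$ at the multiparameter stopping time $(I_i^0(t_k))$; see \cite[Chapter 6]{EK}.

\begin{lem}\label{loc}
i. Uniformly over decisions, $x\in[0,L]$, and $u\le T-1$ with $Z(u)>0$,
\begin{equation}\label{clock}
I_i[u,u+x/\sqrt n]=\rho_i\sqrt n\,x+O_P(1).
\end{equation}

ii. There is $C$ such that for each $\eta\in(0,1]$, w.h.p., for all decisions and all $u\le v\le T-1$ with $Z>0$ on $[u,v)$,
\begin{equation}\label{busy}
\sum_i|\tilde E_i[u,v]|+|\tilde D[u,v]|\le C\sqrt\eta\,\Delta\,\big(1+\sqrt n(v-u)/\eta\big).
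\end{equation}
Moreover, uniformly over decisions,
\begin{equation}\label{ssc2}
\|Q_i-f_i^n(Z)\|_{T-1}=o(\Delta).
\end{equation}

iii. Uniformly over $k$, scenarios that agree with scenario $0$ up to $t_{k-1}$, times $u$ in cell $k$ with $Z(u)>0$, and $x\in[0,L]$,
\begin{equation}\label{rep}
\begin{split}
\tilde E_N[u,u+x/\sqrt n]&=\Delta\xi^k(x)+o(\Delta),\\
\Big(\sum_{i<N}\tilde E_i-\tilde D\Big)[u,u+x/\sqrt n]&=\Delta V^k(x)+o(\Delta).
\end{split}
\end{equation}
Also, $\omega^k(x)$ changes by $o(1)$ when $x$ changes by $o(1)$.
\end{lem}

\begin{proof}
i. An interval of length $L/\sqrt n$ contains $O(\sqrt n)$ completions, by $\Psi_i\le n$ and Lemma \ref{ren}(i). With Lemma \ref{glob}(i), this gives $\Psi_i=n\rho_i+O_P(\sqrt n)$ on $[u,u+L/\sqrt n]$. Now integrate.

ii. We have
\begin{equation}\label{dd}
\tilde D_i[u,v]=\tilde S_i[I_i(u),I_i(v)]+\mu_i\big(I_i[u,v]-n\rho_i(v-u)\big).
\end{equation}
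For $v-u\le\eta/\sqrt n$, \eqref{busy} follows from this, \eqref{clock} and Lemma \ref{ren}(i). Longer intervals are handled by subdivision. Since $\Delta\sqrt n=o(n)$, condition \eqref{hyp} then holds with $b=C\sqrt\eta\,\Delta$. As $\eta$ is arbitrary and $Z(0)=o(\Delta)$, Lemma \ref{ssc} gives \eqref{ssc2}.

iii. By Lemma \ref{ren}(i) with $\eta$ arbitrary, $\tilde E_i$ changes by $o(\Delta)$ over intervals of length $o(n^{-1/2})$. Likewise $\tilde S_i$ changes by $o(\Delta)$ over intervals of length $o(\sqrt n)$. This proves the last assertion. The same lemma shows that the gaps between arrivals are $o(n^{-1/2})$, so $\tau_i^k-u=o(n^{-1/2})$. Also $|I_i(u)-I_i^0(t_k)|\le\sqrt n/\log n$. Now \eqref{rep} follows from \eqref{clock} and \eqref{dd}.
\end{proof}

The next lemma says that cells selected on the basis of the past behave almost like independent trials.

\begin{lem}\label{samp}
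Let $\calK$ be a random set of cells with $\{k\in\calK\}\in\calF_{t_k}$. Suppose that in scenario $0$ each cell of $\calK$ contains a time at which $Z>0$. Let $\mathcal A$ be a measurable set of paths, $\pi_n=\PP(\omega^1\in\mathcal A)$, and $\calN=\#\{k\in\calK:\omega^k\in\mathcal A\}$. Let $m_n\ge1$ be deterministic.

i. $\PP(|\calK|\le m_n,\ \calN\ge1)\le m_n\pi_n$.

ii. If $m_n\pi_n\ge n^\delta$ for some $\delta>0$, then $\PP\big(|\calK|\ge m_n,\ \calN<m_n\pi_n/(\log n)^2\big)\to0$.
\end{lem}

\begin{proof}
i. The event that $k$ is the $j$th element of $\calK$ belongs to $\calF_{t_k}$. So with probability at most $\pi_n$ the $j$th element exists and has $\omega^k\in\mathcal A$. Sum over $j\le m_n$.

ii. Let $d=\lceil3L\log n\rceil$. Let $\Lambda_k$ be the event that, for all $i$,
\[
\tau_i^k+L/\sqrt n\le t_{k+d}\qquad\text{and}\qquad I_i^0[t_k,t_{k+d}]\ge\rho_i\sqrt n\,L .
\]
On $\Lambda_k$ the path $\omega^k$ has been revealed by time $t_{k+d}$. Thus the event $\{\omega^k\in\mathcal A\}\cup\Lambda_k^c$ belongs to $\calF_{t_{k+d}}$. Its conditional probability given $\calF_{t_k}$ is at least $\pi_n$.

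Put $k_1=\min\calK$ and $k_{j+1}=\min\{k\in\calK:k\ge k_j+d\}$, with $\min\emptyset=\infty$. Call $j$ a success if $k_j=\infty$ or the above event occurs for $k=k_j$. The number of successes among $j\le m_n/d$ stochastically dominates a binomial variable with parameters $\lfloor m_n/d\rfloor$ and $\pi_n$. It is therefore at least $m_n\pi_n/(\log n)^2$ w.h.p.

If $|\calK|\ge m_n$, all these $k_j$ are finite. Finally, w.h.p.\ $\Lambda_k$ holds for every $k\in\calK$, by \eqref{clock} with $3L+2$ in place of $L$ and the bound on the gaps between arrivals.
\end{proof}

Assume now \eqref{bot}. For a path $\omega=(\xi,V)$ on $[0,L]$ define
\[
U=pV-(1-p)\xi,\qquad H(\omega)=U(w)+(1-p)\sup_{[0,w]}(\xi+V).
\]
This functional will be shown to give the prediction error of a customer who arrives at the threshold.

\begin{lem}\label{tail}
Let $z>0$. Each of the following holds whenever its limiting exponent is greater than $-1/2$:
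\begin{align*}
\PP(\pm H(\omega^1)\ge z)&=n^{-z^2/(4\kappa_\pm^2)+o(1)},\\
\PP((\xi^1+V^1)(L)\ge z)&=n^{-z^2/(2L(\nu(0)+\nu(1)))+o(1)}.
\end{align*}
\end{lem}

\begin{proof}
Let $\omega^*=(\sqrt{\nu(0)}\,W_1,\sqrt{\nu(1)}\,W_2)$, with $W_1,W_2$ independent standard Brownian motions. By Lemma \ref{ren}(ii), $\omega^1$ can be coupled to lie within $C(\log n)^{-1/2}$ of $(\log n)^{-1/2}\omega^*$, outside an event of probability $Cn^{-1/2}$.

By Schilder's theorem \cite[Theorem 5.2.3]{DZ}, $(\log n)^{-1/2}(W_1,W_2)$ satisfies the large deviation principle in the uniform norm, with speed $\log n$ and rate given by the energy $\frac12\int|\dot\varphi|^2$. The three functionals in the statement are Lipschitz and positively homogeneous. Hence each probability equals $n^{-Jz^2+o(1)}$ if $Jz^2<1/2$, where $J$ is the least energy at which the functional reaches $1$.

For a linear functional whose value at $\omega^*$ has variance $s^2$, one has $J=1/(2s^2)$. This gives the last formula.

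Since $(1-p)(\xi+V)=V-U$,
\begin{equation}\label{H}
H(\omega)=\sup_{x\in[0,w]}\{V(x)+U[x,w]\}.
\end{equation}
The linear functional in braces has variance $x\nu(1)+(w-x)\nu(p)$. By convexity of $\nu$, its largest value is $w\max_{[p,1]}\nu=2\kappa_+^2$. So $J=1/(4\kappa_+^2)$ for $H$.

For $-H$, let $b$ minimize $\nu$ on $[p,1]$. By \eqref{H},
\[
H\ge\max\{U(w),V(w)\}\ge bV(w)-(1-b)\xi(w).
\]
The last functional has variance $w\nu(b)=2\kappa_-^2$, so $J\ge1/(4\kappa_-^2)$. For the converse, take the path that starts at $0$, is linear on $[0,w]$, is constant afterwards, and has
\[
(\xi(w),V(w))=\big((1-b)\nu(0),\ -b\nu(1)\big)/\nu(b).
\]
Its energy is $1/(2w\nu(b))=1/(4\kappa_-^2)$. For $b'\in[p,1]$, minimality of $b$ gives
\[
b'V(w)-(1-b')\xi(w)=-1-\frac{(b'-b)\nu'(b)}{2\nu(b)}\le-1 .
\]
For this path \eqref{H} equals $\max\{U(w),V(w)\}$, which is therefore at most $-1$.
\end{proof}

\section{\textbf{The Snapshot Error and Proofs of the Main Results}}\label{sec5}

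We begin with a quantitative snapshot principle for general service times.

\begin{prop}\label{snap}
Under Assumption \ref{A1} there is $C$ such that w.h.p., in all scenarios of $\sigma^{n,a}$, every class-$i$ player who sees $q$ and joins satisfies
\[
\sqrt n\,\WT\le C,\qquad|n\la_i\WT-q|\le C\alpha_0 .
\]
\end{prop}

\begin{proof}
If he finds an idle server, then $q=\WT=0$. Otherwise let $u$ be his arrival epoch. Then $B_i[u,v]\le q+1$ up to the epoch of his admission, with equality at that epoch. By Lemma \ref{path} and Proposition \ref{boot}, w.h.p.\ $q\le C\sqrt n$ and
\[
|B_i[u,v]-n\la_i(v-u)|\le C\alpha_0(1+\sqrt n(v-u)),\qquad v\le T .
\]
Let $v$ be the earlier of his admission and $T$. Since $\alpha_0=o(\sqrt n)$, we get $\sqrt n(v-u)\le C$. So $v$ is his admission epoch, and the display gives the second bound.
\end{proof}

From now on, the waiting time $\WT$ of a player $s$ refers to whichever of the scenarios $0$ and $s$ has him join. To say that he joins or balks refers to scenario $0$. His regret is
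\begin{equation}\label{reg}
\big(h_i(\sqrt n\,\WT)-h_i(w_i)\big)^+\ \text{ if he joins},\qquad
\big(h_i(w_i)-h_i(\sqrt n\,\WT)\big)^+\ \text{ if he balks}.
\end{equation}

\begin{proof}[Proof of Theorem \ref{th1}]
A player who joins has $q\le K_i$, and one who balks has $q>K_i$. By Proposition \ref{snap}, w.h.p.\ all the former have $\sqrt n\,\WT\le w_i+C\alpha_0/\sqrt n$, and all the latter have $\sqrt n\,\WT\ge w_i-C\alpha_0/\sqrt n$. By \eqref{reg},
\[
\Reg^n(\sigma^{n,a})\le\max_i\sup\big\{|h_i(x)-h_i(w_i)|:x\ge0,\ |x-w_i|\le C\alpha_0/\sqrt n\big\}.
\]
Part (i) follows from $\alpha_0=o(\sqrt n)$, and part (ii) from \eqref{a0}.
\end{proof}

For a class-$N$ player put $\calE=(n\la\WT-\theta\sqrt n)/\Delta$. Then $\sqrt n\,\WT=w+\eps_n\calE/\la$. Under Assumption \ref{A2}, for players with $\calE=O(1)$,
\begin{equation}\label{lin}
h(\sqrt n\,\WT)-h(w)=\frac{h'(w)}\la\,\eps_n\,(\calE+o(1)).
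\end{equation}

Now take the setting of Theorem \ref{th2}. By Lemma \ref{path}, Proposition \ref{boot} and \eqref{a0}, w.h.p.\ in all scenarios,
\begin{equation}\label{sum}
\osc R_T+\osc Z_T\le C\Delta,\qquad\|Q_i\|_T\le f_i(x_*)\sqrt n+C\Delta .
\end{equation}
In view of \eqref{bot}, no customer of a class $i<N$ balks before $T$ unless he deviates. By Proposition \ref{snap}, players of these classes have no regret. By the same proposition, there is $C_1>0$, independent of $L$, such that class-$N$ players who see $q<K-C_1\Delta$ have no regret. Call the other class-$N$ players {\it critical}. They have $q\le K+1$ and $\calE=O(1)$.

\begin{prop}\label{second}
In the setting of Theorem \ref{th2}, consider a critical player who arrives at time $u$ in cell $k$ and sees $q=K-y\Delta$. Uniformly over such players and $x\in[0,L]$, both in scenario $0$ and in his own scenario,
\begin{equation}\label{refl}
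\ell(x):=\frac{R[u,u+x/\sqrt n]}\Delta=\Big(\sup_{[0,x]}(\xi^k+V^k)-\frac yp\Big)^++o(1).
\end{equation}
Moreover $\calE\le a+H(\omega^k)+o(1)$. If $|q-K|\le1$, then $\calE=a+H(\omega^k)+o(1)$.
\end{prop}

\begin{proof}
By \eqref{ssc2} and Assumption \ref{A1}(b), $Z(u)=x_*\sqrt n+O(\Delta)$. By \eqref{sum}, this persists on $[u,u+L/\sqrt n]$. Hence \eqref{ssc2} and differentiability of $f_N$ at $x_*$ give $Q_N[u,\cdot]=pZ[u,\cdot]+o(\Delta)$ on that interval. With \eqref{bal2} and \eqref{rep},
\begin{equation}\label{qn}
\frac{Q_N(u+x/\sqrt n)-K}\Delta=-y+p(\xi^k+V^k)(x)-p\,\ell(x)+o(1).
\end{equation}
The left side never exceeds $2/\Delta$. As $\ell$ is nonnegative and nondecreasing, this gives the lower bound in \eqref{refl}. Only class $N$ balks, so the left side is at least $-o(1)$ at each balk. Evaluating \eqref{qn} at the last balk up to $x$, if there is one, gives the upper bound.

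By Proposition \ref{snap}, $\sqrt n\,\WT=w+o(1)$. By \eqref{bal1},
\[
q+O(1)=B_N[u,u+\WT]=n\la\WT+(\tilde E_N-R-Q_N)[u,u+\WT].
\]
Substitute \eqref{rep} and \eqref{qn}. By \eqref{refl} and Lemma \ref{loc}(iii), we may replace the argument $\sqrt n\,\WT$ by $w$. The result is
\[
\calE=a-y+pV^k(w)-(1-p)\xi^k(w)+(1-p)\ell(w)+o(1).
\]
Both remaining claims follow from \eqref{refl}, since $y\ge-1/\Delta$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th2}]
{\it Step 1.} Let $\calK$ be the set of cells in which a critical player arrives. We show that for each $\delta\in(0,1/2)$,
\begin{equation}\label{few}
|\calK|\le n^{1/4+\delta}\qquad\text{w.h.p.}
\end{equation}
Let $\mathcal A=\{(\xi+V)(L)\ge C_1/p+2\}$. By Lemma \ref{tail}, $\pi_n\ge n^{-\delta/2}$ if $L$ is large. By Lemma \ref{samp}(ii), w.h.p.\ the failure of \eqref{few} implies $\calN\ge n^{1/4+\delta/2}/(\log n)^2$.

For each cell counted by $\calN$, \eqref{refl} gives $R[t_{k-1},t_k+L/\sqrt n]\ge\Delta$ in scenario $0$. Each balk lies in at most $L\log n+2$ of these intervals. Hence $R(T)\ge n^{1/2+\delta/4}$. But $Z>0$ at the last balk, so $R(T)=O_P(\sqrt n)$ by Lemma \ref{glob}(i). This proves \eqref{few}.

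{\it Step 2.} Let $\eta>0$ be small. By Lemma \ref{tail} there is $\delta>0$ such that
\[
\PP\big(H(\omega^1)\notin[-\kappa_--\eta,\ \kappa_++\eta]\big)\le n^{-1/4-2\delta}.
\]
By \eqref{few} and Lemma \ref{samp}(i), w.h.p.\ $H(\omega^k)$ lies in this interval for every $k\in\calK$.

By Proposition \ref{second}, critical players who join have $\calE\le a+\kappa_++\eta+o(1)$. Those who balk have $|q-K|\le1$, and so $-\calE\le\kappa_--a+\eta+o(1)$. Now \eqref{reg} and \eqref{lin} prove the assertion for $c>c(a)$.

{\it Step 3.} Work on the event $\Omega_n^M$ of Lemma \ref{glob}(ii), with $M=x_*+1$, and discard events of vanishing probability. By \eqref{sum}, $Z(\bar T/2)\le M\sqrt n$, so $R(\bar T/2)\ge\sqrt n$. Again by \eqref{sum}, a cell contains at most $C\Delta$ balks. Thus at least $\sqrt n/(C\Delta)$ cells contain a balking player.

Consider the last customer in buffer $N$ when one of these players balks. He is not an initial customer, because $Z(0)<K$. Everyone ahead of him was already waiting when he arrived, so he saw $q\in(K-1,K]$. By Proposition \ref{snap}, he arrived at most $C\log n$ cells earlier.

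Consequently, the set of cells containing a class-$N$ player who joins with $|q-K|\le1$ has at least $n^{1/4}/(\log n)^2$ elements. So does the set of cells containing one who balks with $|q-K|\le1$.

For $\eta\in(0,\kappa_-)$, Lemma \ref{tail} gives $\delta>0$ with
\[
\PP(\pm H(\omega^1)\ge\kappa_\pm-\eta)\ge n^{-1/4+\delta}.
\]
Apply Lemma \ref{samp}(ii) to the two sets, and use Proposition \ref{second}. Some player joins with $\calE\ge a+\kappa_+-\eta-o(1)$, and some player balks with $-\calE\ge\kappa_--a-\eta-o(1)$. By \eqref{reg} and \eqref{lin}, this proves the assertion for $c<c(a)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th3}]
i. Under FP, \eqref{ssc2} gives $Q_i=o(\Delta)$ for $i<N$, whatever the decisions. Consider a player who arrives at $u$ and sees $q$, in the scenario in which he joins. While he waits, each completion is followed by an admission. So for $u\le v\le\min\{u+\WT,T-1\}$, \eqref{bal1} gives
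\begin{equation}\label{fp}
n\la(v-u)=B_N[u,v]+\Big(\sum_{i<N}\tilde E_i-\tilde D\Big)[u,v]-\sum_{i<N}R_i[u,v]+o(\Delta).
\end{equation}
If his class is not $N$, then $B_N[u,v]=0$, and \eqref{busy} gives $\sqrt n\,\WT=O(\eps_n)$.

If his class is $N$, then $B_N[u,v]\le q+1=O_P(\sqrt n)$. By \eqref{busy} he is admitted before $T-1$. Taking $v=u+\WT$, where $B_N[u,v]=q+O(1)$, we obtain
\begin{equation}\label{up}
n\la\WT\le q+C\Delta(1+\sqrt n\,\WT).
\end{equation}
If no customer of a class $i<N$ balks during his wait, then also
\begin{equation}\label{down}
n\la\WT\ge q-C\Delta(1+\sqrt n\,\WT).
\end{equation}

Suppose that $\Reg^n(\sigma^n)\le\eps_n'$. A player of class $i<N$ who balked would have regret $r_i-o(1)$, so all of them join. A class-$N$ player who balks has $\sqrt n\,\WT\ge w-C\eps_n'$, by \eqref{reg}. Then \eqref{up} gives $q/\sqrt n\ge\theta-C(\eps_n+\eps_n')$.

A class-$N$ player who joins has $\sqrt n\,\WT\le w+C\eps_n'$. If he arrives by $\bar T-(w+1)/\sqrt n$, then all who arrive during his wait are players. So \eqref{down} applies, and $q/\sqrt n\le\theta+C(\eps_n+\eps_n')$.

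ii. We may assume $c\ge0$. Let $\Omega_n'=\Omega_n^{\theta+1}\cap\{\Reg^n(\sigma^n)\le c\eps_n\}$. It suffices to show that $\PP(\Omega_n')\to0$. We derive a contradiction on $\Omega_n'$, after discarding events of vanishing probability.

By (i) and \eqref{ssc2}, up to time $\bar T/2$ only class $N$ balks, $Z\le\theta\sqrt n+C\Delta$, and $Z=\theta\sqrt n+O(\Delta)$ at every balk. In particular $R(\bar T/2)\ge\sqrt n$. A cell contains $o(\sqrt n)$ completions, so $Z>0$ between any two of these balks that share a cell. By \eqref{bal2} and \eqref{busy}, a cell contains at most $C\Delta$ of them. They therefore occupy at least $\sqrt n/(C\Delta)$ cells.

Distinguish two types of class-$N$ players who arrive by $\bar T/2$. Type 1 balks with $1\le q\le\theta\sqrt n$. Type 2 joins with $q\ge\theta\sqrt n-1$. If one of the balking players above is not of type 1, then he sees $q>\theta\sqrt n$. The last customer in his buffer is then of type 2, and arrived at most $(w+1)/\sqrt n$ earlier. So for at least one type, the cells containing a player of that type number at least $n^{1/4}/(\log n)^2$.

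For both types, the regret bound together with \eqref{up} or \eqref{down} gives $\calE=O(1)$. Thus $\sqrt n\,\WT=w+o(1)$. For a player in cell $k$, \eqref{fp} and \eqref{rep} now yield
\[
\calE\le V^k(w)+o(1)\ \text{ for type 1},\qquad
\calE\ge V^k(w)-o(1)\ \text{ for type 2}.
\]
For type 1 we used only that the $R_i$ are nondecreasing, so the bound holds however others react to the deviation. For type 2 we used that players of classes $i<N$ do not balk in scenario $0$.

Here $p=1$, so $H(\omega)=V(w)$ and $\kappa_+=\kappa_-$. Fix $\eta\in(0,\kappa_+)$. By Lemmas \ref{tail} and \ref{samp}(ii), either some type 1 player has $\calE\le-\kappa_++\eta+o(1)$, or some type 2 player has $\calE\ge\kappa_+-\eta-o(1)$. For small $\eta$, \eqref{lin} shows that his regret exceeds $c\eps_n$. This is the required contradiction.

iii. In scenario $0$, w.h.p.\ $Q_N\le\vartheta\sqrt n+1$. By \eqref{ssc2}, all queues are at most $\vartheta\sqrt n+o(\Delta)$ on $[0,T-1]$. On this interval, scenario $0$ therefore coincides w.h.p.\ with that of the threshold profile with levels $\theta_1,\dots,\theta_{N-1},\vartheta$ and $a=0$.

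Proposition \ref{snap} applies to that profile, since SLQ satisfies Assumption \ref{A1} for any positive levels. Each class-$i$ player who joins thus has $\sqrt n\,\WT\le\vartheta/\la_i+o(1)<w_i$, and no regret.

A player who balks, at time $u$ say, is of class $N$ and sees $q\in(\vartheta\sqrt n,\vartheta\sqrt n+1]$. So $Z(u)=N\vartheta\sqrt n+o(\Delta)$. In his own scenario he is the last class-$N$ customer to join. Suppose that $\sqrt n\,\WT\le w$. At $v=u+\WT$ we have $Q_N(v)=0$, hence $Z(v)=o(\Delta)$ by \eqref{ssc2}. On the other hand, \eqref{busy} gives
\[
Z[u,v]=\sum_{i<N}E_i[u,v]-D[u,v]\ge-\theta\sqrt n-C\Delta .
\]
Thus $N\vartheta\le\theta+o(1)$, contrary to the choice of $\vartheta$. So w.h.p.\ every balking player has $\sqrt n\,\WT>w$, and no regret.
\end{proof}

\end{document}
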